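# Non-Preemptive Scheduling of Flexible Loads with Order-Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing start times for non-preemptive electric loads over $T$ periods, each with a convex $K$-Lipschitz cost. For loads of power at most $p^{\max}$ and duration at most $d^{\max}$, Davoudi, Chen and Qin round the convex relaxation with a loss of $O(KTp^{\max}(d^{\max})^2)$. We give a deterministic polynomial-time algorithm that loses at most $KTp^{\max}\sqrt{1/2+2\ln d^{\max}}$. Unless P = NP, no polynomial-time algorithm of any kind improves this guarantee by more than an absolute constant factor, even for equal powers and a time-invariant cost. The worst-case gap of the relaxation has the same order. We also obtain the optimal order for smooth costs, extend the guarantee to time-varying load shapes, and show that marginal prices still support the computed schedule.

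## I. Introduction

A grid that relies on wind and sun needs demand that can move in time. Many loads can move only as a whole. A dishwasher cycle, an industrial batch, or a charging session behind an on/off switch may be postponed, but not paused or reshaped.

Choosing start times for such loads is NP-hard, and a natural remedy is to solve a convex relaxation and round its solution. This paper determines, up to an absolute constant, the worst-case loss of the best such rounding. It also shows that no other efficient method has a better worst-case order.

### A. Related literature

Earlier approaches include greedy scheduling [2], randomized distributed protocols [3], and online and fixed-parameter algorithms [4]. The closest work is by Davoudi, Chen and Qin [1], whose model we adopt. Their main theorem bounds the sub-optimality for rectangular loads by
$$2d^{\max}TK\max_j p_jd_j, \tag{1}$$
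whatever the number of loads. Here $p_j$ and $d_j$ are the power and duration of load $j$.

General tools already improve on (1). The Shapley–Folkman lemma [5] leaves at most $T$ loads fractional, and rounding them independently loses at most $KTp^{\max}\sqrt{d^{\max}}$ in expectation. See [6], [7] for recent work on such arguments. They do not use the fact that a load occupies consecutive periods.

To use that fact we borrow from discrepancy theory. Larsen [8] rounds along directions with small singular values, choosing signs greedily. Fixing sums over progressively longer blocks is a technique from the discrepancy of permutations [9]. For a fixed number of permutations of $n$ elements, the root-mean-square discrepancy is $O(\sqrt{\log n})$, and Franks [10] proved a matching lower bound for six permutations with a martingale. Accumulating error over many scales goes back to Roth [11]. Charikar, Newman and Nikolov [12] derived tight hardness for general set systems from set splitting, which is also our starting point. The new difficulty in our reduction is that each choice can only slide one interval within one window.

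### B. Organization and contributions

Section II gives the model and Section III the algorithm. Section IV states the upper and lower bounds, and Section V the extensions. Proofs are in the appendices. The contributions are as follows (see also Table I).

(a) The dependence on duration falls from quadratic in (1) to the square root of a logarithm, with a small explicit constant.

(b) The new bound is optimal up to a constant factor among all polynomial-time algorithms, unless P = NP. It also matches the worst-case relaxation gap, unconditionally.

(c) For costs with $\beta$-Lipschitz derivatives, the optimal order is $\beta T(p^{\max})^2\ln(2d^{\max})$.

(d) The bound holds unchanged for all unimodal load shapes, and the self-scheduling property of [1] is retained.

**Table I. Sub-optimality guarantees**

| Method | Rectangular shapes | Unimodal shapes |
|---|---|---|
| [1] | $O(KTp^{\max}(d^{\max})^2)$ | $O(KT^2p^{\max}(d^{\max})^2)$ |
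| Shapley–Folkman rounding | $O(KTp^{\max}\sqrt{d^{\max}})$ | $O(KTp^{\max}\sqrt{d^{\max}})$ |
| This paper (tight) | $O(KTp^{\max}\sqrt{\ln(2d^{\max})})$ | $O(KTp^{\max}\sqrt{\ln(2d^{\max})})$ |

## II. Model

There are $J$ loads, called jobs, and periods $t=1,\dots,T$.

**Notations:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. The support of a vector is the set of its nonzero entries.

### A. Non-preemptive jobs

Job $j$ draws power $p_j\ge0$ for $d_j$ consecutive periods. It must run inside its *window*, an interval of at least $d_j$ periods. A start time is admissible if it meets this requirement. Let $a_{jt}\in\mathbb R^T$ be the profile of job $j$ for an admissible start $t$. Put $p^{\max}=\max_jp_j>0$ and $d^{\max}=\max_jd_j$.

### B. Cost model

An aggregate load $L\in\mathbb R^T$ costs $\Phi(L)=\sum_t\phi_t(L(t))$. Each $\phi_t$ is convex and $K$-Lipschitz on an interval containing all attainable loads.

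### C. Non-convex scheduling problem

A *fractional schedule* $s$ has an entry $s_j(t)\ge0$ for each job and admissible start, with $\sum_ts_j(t)=1$ for every $j$. Its load is
$$As=\sum_{j,t}s_j(t)a_{jt}.$$
A *schedule* is a fractional schedule with entries in $\{0,1\}$. The problem is to minimize $\Phi(As)$ over schedules. We write $L^\star$ for an optimal load.

## III. Relaxation-Adjustment-Balancing Algorithm

For a fractional schedule $s$, let $W(s)$ be the space of vectors $y$ that vanish outside the support of $s$ and satisfy $\sum_ty_j(t)=0$ for every $j$. If $s_j$ has $n_j$ positive entries, then
$$n(s):=\dim W(s)=\sum_j(n_j-1).$$
Thus $s$ is a schedule exactly when $n(s)=0$.

To *move along* a nonzero $y\in W(s)$ is to replace $s$ by $s+\theta y$, where
$$\theta=\min\{s_j(t)/|y_j(t)|:\ y_j(t)<0\}.$$
The result is a fractional schedule whose support is a proper subset of the old one. The relaxation-adjustment-balancing (RAB) algorithm has three steps.

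*1) Relaxation.* Minimize $\Phi(As)$ over fractional schedules. Call the solution $s^{\mathrm R}$ and its load $L^{\mathrm R}$.

*2) Adjustment.* Starting from $s^{\mathrm R}$, and while $n(s)\ge T$, move along a nonzero $y\in W(s)$ with $Ay=0$. Call the result $s^{\mathrm A}$. This is the usual constructive form of the Shapley–Folkman lemma.

*3) Balancing.* Set $\nu=p^{\max}$ and $\rho^2=\max_jp_j^2d_j$. Define
$$U(s)=\sum_j\bigl(1-\|s_j\|^2\bigr),\qquad g(v)=\min\Bigl\{\rho^2,\frac{2\nu^2T}{v}\Bigr\}\quad(v>0).$$
The quantity $U(s)$ measures how much rounding remains. It is positive whenever $n(s)\ge1$. While $n(s)\ge1$, do the following.

- Find a nonzero $y\in W(s)$ with
$$\|Ay\|^2\le g(U(s))\,\|y\|^2. \tag{2}$$
- Replace $y$ by $-y$ if necessary, so that
$$\langle As-L^{\mathrm R},Ay\rangle\le g(U(s))\,\langle s,y\rangle. \tag{3}$$
- Move along $y$.

The output is $s^{\mathrm I}$, with load $L^{\mathrm I}$.

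## IV. Performance of the RAB Algorithm

### A. Analysis of the RAB algorithm

As in [1], we assume that the relaxation can be solved in polynomial time.

**Lemma 1 (Complexity).** Adjustment and balancing take $O(JT^4)$ arithmetic operations. For rational powers and rational $s^{\mathrm R}$, all numbers have polynomial bit length.

Define the increasing function
$$\Lambda(x)=\begin{cases}x/2,&0<x\le4,\\ 2+2\ln(x/4),&x\ge4.\end{cases}$$
It satisfies $\Lambda(x)\le x/2$ for all $x>0$, and $\Lambda(x)\le\frac12+2\ln x$ for $x\ge1$.

**Theorem 1 (Sub-optimality bound).** The output $s^{\mathrm I}$ is a schedule, and
$$\Phi(L^{\mathrm I})-\Phi(L^\star)\le\Phi(L^{\mathrm I})-\Phi(L^{\mathrm R})\le KTp^{\max}\sqrt{\tfrac12+2\ln d^{\max}}. \tag{4}$$

The bound (1) is at least $2d^{\max}KTp^{\max}$, so (4) is smaller on every instance. With equal powers and $d^{\max}=24$, the coefficient of $KTp^{\max}$ drops from $1152$ to less than $2.7$. Solving the relaxation only to accuracy $\varepsilon$ adds at most $\varepsilon$ to the sub-optimality.

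Three lemmas lead to the theorem.

**Lemma 2 (Lossless adjustment).** The adjustment step can always be carried out. It ends with $As^{\mathrm A}=L^{\mathrm R}$ and $n(s^{\mathrm A})<T$.

**Lemma 3 (Existence of a cheap direction).** If $n=n(s)\ge1$, then $U(s)\le n/2$, and some nonzero $y\in W(s)$ satisfies
$$\|Ay\|^2\le\min\{\rho^2,\,4\nu^2T/n\}\,\|y\|^2.$$
In particular, this $y$ satisfies (2).

The second term does not involve durations. While many choices remain open, the changes made to different jobs can be arranged to cancel, except near the jobs' endpoints.

**Lemma 4 (Deviation of the load).** The output satisfies
$$\|L^{\mathrm I}-L^{\mathrm R}\|^2\le T\nu^2\Lambda(\rho^2/\nu^2).$$

### B. Necessity of the logarithmic factor

**Example 1 (Errors at many scales).** Let $T=2^k$. For each dyadic interval of length at least 2, take a unit-power job with that window and half its length as duration. Split each job equally between the two halves of its window. If each job is rounded to one of these halves, the errors of different jobs are orthogonal. The squared deviation is therefore $kT/4$, whichever halves are chosen.

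An algorithm could use intermediate start times, or avoid the relaxation altogether. The next two theorems show that neither improves the worst-case order. Call an instance *uniform* if all powers are 1 and $\phi_t(z)=|z-R|$ for a single number $R$. Then $K=p^{\max}=1$. Let $c=10^{-6}$.

**Theorem 2 (Hardness).** For uniform instances, it is NP-hard to distinguish
$$\Phi(L^\star)=0\qquad\text{from}\qquad\Phi(L^\star)>cT\sqrt{\ln(2d^{\max})}.$$
Hence, unless P = NP, no polynomial-time algorithm has sub-optimality at most $cKTp^{\max}\sqrt{\ln(2d^{\max})}$ on all instances.

**Theorem 3 (Relaxation gap).** For all integers $T\ge2$ and $1\le d\le T$, some uniform instance with $T$ periods and durations at most $d$ satisfies
$$\Phi(L^\star)-\Phi(L^{\mathrm R})\ge cT\sqrt{\ln(2d)}.$$

Both theorems come from one construction. Let $\mathcal C$ be a list of $m$ four-element sets. A two-coloring of the elements *splits* a set if it gives exactly two of its elements each color. Call $\mathcal C$ *satisfiable* if some coloring splits every set. Call it *far* if every coloring leaves at least $m/16$ sets unsplit.

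Guruswami [13] proved that, for every $\varepsilon>0$, it is NP-hard to distinguish satisfiable lists from those in which every coloring leaves at least a $1/12-\varepsilon$ fraction unsplit. See [14, Theorem 3.1] for this formulation. So it is NP-hard to distinguish satisfiable lists from far ones.

**Lemma 5 (Amplification across scales).** Let $B=2^{26}$ and $k\ge1$. From $\mathcal C$ one can build a uniform instance with $T=4mB^k$, in time polynomial in $T$, such that:

(i) some fractional schedule has constant load $R$;

(ii) if $\mathcal C$ is satisfiable, some schedule has constant load $R$;

(iii) if $\mathcal C$ is far, every schedule costs at least $T\sqrt k/10240$.

The construction gives each element a hierarchy of jobs like that of Example 1. Further jobs transfer load among the four elements of each set. A valid coloring cancels the errors at all $k$ scales. If the list is far, each scale leaves an error that the other scales cannot undo.

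## V. Extensions

### A. Smooth costs

For quadratic costs, $K$ grows with the range of the load and hence with $J$. The following bound avoids this dependence.

**Theorem 4 (Sub-optimality bound, smooth costs).** If each $\phi_t$ is convex with a $\beta$-Lipschitz derivative, then
$$\Phi(L^{\mathrm I})-\Phi(L^\star)\le\beta T(p^{\max})^2\bigl(\tfrac14+\ln d^{\max}\bigr).$$
Unless P = NP, no polynomial-time algorithm guarantees sub-optimality at most $c^2T\ln(2d^{\max})$, even for unit powers and $\phi_t(z)=z^2$.

### B. Decentralization

RAB uses only start times in the support of $s^{\mathrm R}$. The pricing argument of [1, Theorem 3] therefore carries over.

**Theorem 5 (Self-scheduling).** Let $\Phi$ be differentiable and put $\lambda=\nabla\Phi(L^{\mathrm R})$. For each job $j$, the start chosen by $s^{\mathrm I}$ minimizes the payment $\langle\lambda,a_{jt}\rangle$ over admissible $t$. Moreover, $\langle\lambda,L^{\mathrm I}-L^{\mathrm R}\rangle=0$.

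### C. Realistic load shapes

Now let job $j$ draw $p^{(j)}_i\ge0$ in its $i$-th period, and set $p^{(j)}_0=0$. Run RAB with
$$\rho=\max_j\|p^{(j)}\|,\qquad\nu=\max_j\sum_{i=1}^{d_j}\bigl(p^{(j)}_i-p^{(j)}_{i-1}\bigr)_+.$$
If every shape is unimodal, as for a charging curve that rises and then tapers, $\nu$ equals the peak power $p^{\max}$.

**Theorem 6 (Sub-optimality bound, realistic load shapes).** The output is a schedule, and
$$\Phi(L^{\mathrm I})-\Phi(L^\star)\le\Phi(L^{\mathrm I})-\Phi(L^{\mathrm R})\le KT\min\Bigl\{\frac{\rho}{\sqrt2},\ \nu\sqrt{\tfrac12+2\ln d^{\max}}\Bigr\}.$$

The corresponding bound in [1, Theorem 4] is $d^{\max}T(T-1)K\max_j\|p^{(j)}\|_1$. For arbitrary shapes, the first term above gives the Shapley–Folkman order $KTp^{\max}\sqrt{d^{\max}}$. A standard random construction shows that the relaxation gap can be this large, so $\nu$ cannot be replaced by $p^{\max}$ in general.

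**Lemma 6 (Oscillating shapes).** For arbitrarily large $d^{\max}$, there are instances with $K=1$ and $\{0,1\}$-valued shapes such that $\Phi(L^\star)-\Phi(L^{\mathrm R})\ge T\sqrt{d^{\max}}/256$.

## VI. Concluding Remarks

For rectangular and unimodal loads, the worst-case relaxation gap has order $KTp^{\max}\sqrt{\ln(2d^{\max})}$. The RAB algorithm attains this order, and improving it is NP-hard.

The constants in our lower bounds are far from the constant in Theorem 1, and we have not tested the algorithm numerically. The hard instances have durations that grow with the input, so Theorem 2 does not exclude better algorithms for fixed $d^{\max}$. It would also be useful to know which guarantees survive online arrivals or network constraints.

## Appendix A: Proofs for Section IV

The proofs of Lemmas 1–4 use only two properties of the profiles.

- **(P1)** Each $a_{jt}$ is nonnegative with $\|a_{jt}\|\le\rho$, and the sum of its entries does not depend on $t$.
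- **(P2)** Each $a_{jt}$ is a nonnegative combination of indicators of intervals, with coefficients summing to at most $\nu$.

Both are immediate for rectangular jobs. By (P1), the entries of $Ay$ sum to zero for every $y\in W(s)$.

*Proof of Lemma 1.* Each move lowers $n(s)$, so there are fewer than $JT$ moves. The proofs of Lemmas 2 and 3 below find each direction by Gaussian elimination and unnormalized Gram–Schmidt orthogonalization on $O(T)$ coordinates. This takes $O(T^3)$ operations.

Up to sign, the direction depends only on the profiles and the current support. It can therefore be scaled to an integer vector whose bit length is polynomial in the input. A move multiplies the common denominator of the entries of $s$ by one number $|y_j(t)|$. Bit lengths thus grow additively and stay polynomial. ∎

*Proof of Lemma 2.* If $n(s)\ge T$, take $T$ independent vectors of $W(s)$, each a difference of two coordinate vectors of one job. Their images under $A$ lie in the $(T-1)$-dimensional space of vectors with sum zero. So some nonzero combination $y$ has $Ay=0$. Moving along it preserves the load and lowers $n(s)$. ∎

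*Proof of Lemma 3.* Since $\|s_j\|^2\ge1/n_j$, we have $1-\|s_j\|^2\le(n_j-1)/2$. Summing over $j$ gives $U(s)\le n/2$.

Let $e_{jt}$ denote the coordinate vectors. The orthogonal projector onto $W(s)$ is
$$\sum_j\frac1{n_j}\sum_{t<t'}(e_{jt}-e_{jt'})(e_{jt}-e_{jt'})^\top,$$
where $t,t'$ range over the support of $s_j$. Hence, for any linear map $M$ into a Hilbert space and any orthonormal basis $y^1,\dots,y^n$ of $W(s)$,
$$\sum_{l=1}^n\|MAy^l\|^2=\sum_j\frac1{n_j}\sum_{t<t'}\|M(a_{jt}-a_{jt'})\|^2\le\frac n2\max_{j,t,t'}\|M(a_{jt}-a_{jt'})\|^2. \tag{5}$$

By (P1), $\|a_{jt}-a_{jt'}\|^2\le2\rho^2$. Taking $M$ to be the identity, some basis vector has $\|Ay^l\|^2\le\rho^2$.

For the second bound, identify $\mathbb R^T$ isometrically with the step functions in $L^2[0,T]$ that are constant on each period. Cut $[0,T]$ into $b=\lceil n/2\rceil$ blocks of length $\ell=T/b$. Let $Q$ be the operator that subtracts from a function its mean on each block.

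Suppose an interval $I$ meets a block in length $\alpha$. That block contributes $\alpha(\ell-\alpha)/\ell\le\ell/4$ to $\|Q\mathbf 1_I\|^2$. At most two blocks contribute, so $\|Q\mathbf 1_I\|^2\le\ell/2$. By (P2) and the triangle inequality,
$$\|Q(a_{jt}-a_{jt'})\|^2\le(2\nu)^2\,\ell/2=2\nu^2\ell.$$
With $M=Q$, the right side of (5) is therefore at most $n\nu^2\ell\le2\nu^2T$.

Let $W'$ consist of those $y\in W(s)$ for which $Ay$ has mean zero on every block. Since $Ay$ always has total integral zero, this imposes at most $b-1$ conditions. Thus $\dim W'\ge n-b+1>n/2$. On $W'$ we have $Ay=QAy$.

Extend any orthonormal basis of $W'$ to one of $W(s)$ and apply (5). Some member of the basis of $W'$ satisfies
$$\|Ay\|^2\le\frac{2\nu^2T}{n/2}=\frac{4\nu^2T}{n}.$$
The better of the two vectors found satisfies both bounds. Finally, $4\nu^2T/n\le2\nu^2T/U(s)$, which gives (2). ∎

*Proof of Lemma 4.* Let $G(v)=\int_0^vg(w)\,dw$. This function is increasing, and it is concave because $g$ is non-increasing. Define
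$$\Psi(s)=\|As-L^{\mathrm R}\|^2+G(U(s)).$$
Consider a balancing move from $s$ to $s+\theta y$, and write $\bar g=g(U(s))$. We have
$$U(s+\theta y)=U(s)-2\theta\langle s,y\rangle-\theta^2\|y\|^2.$$
Bounding $G$ by its tangent at $U(s)$ gives
$$\Psi(s+\theta y)-\Psi(s)\le2\theta\bigl(\langle As-L^{\mathrm R},Ay\rangle-\bar g\langle s,y\rangle\bigr)+\theta^2\bigl(\|Ay\|^2-\bar g\|y\|^2\bigr).$$
The two terms are nonpositive by (3) and (2). So $\Psi$ never increases.

Now $U(s^{\mathrm I})=0$, $As^{\mathrm A}=L^{\mathrm R}$ and $U(s^{\mathrm A})\le T/2$. Therefore
$$\|L^{\mathrm I}-L^{\mathrm R}\|^2=\Psi(s^{\mathrm I})\le\Psi(s^{\mathrm A})\le G(T/2).$$

Put $\kappa=\rho^2/\nu^2$. The two terms defining $g$ are equal at $v=2T/\kappa$. If $\kappa\le4$, then $G(T/2)=T\rho^2/2$. Otherwise $G(T/2)=2\nu^2T+2\nu^2T\ln(\kappa/4)$. In both cases $G(T/2)=T\nu^2\Lambda(\kappa)$. ∎

*Proof of Theorem 1.* Moves preserve feasibility and the algorithm ends with $n(s)=0$, so $s^{\mathrm I}$ is a schedule. Also $\Phi(L^{\mathrm R})\le\Phi(L^\star)$. The Lipschitz property, the Cauchy–Schwarz inequality and Lemma 4 give
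$$\Phi(L^{\mathrm I})-\Phi(L^{\mathrm R})\le K\sqrt T\,\|L^{\mathrm I}-L^{\mathrm R}\|\le KT\nu\sqrt{\Lambda(\rho^2/\nu^2)}. \tag{6}$$
Since $\nu=p^{\max}$ and $\rho^2/\nu^2\le d^{\max}$, (4) follows. ∎

*Proof of Lemma 5.*

**1) Construction.** A *position* is an integer $u$ with $0\le u<B^k$. For $0\le i\le k$, divide the positions into consecutive *level-$i$ cells* of size $B^{k-i}$.

Create a period $[x,C,u]$ for each set $C\in\mathcal C$, element $x\in C$ and position $u$. Order the periods by $x$ first, then by $u$, then by $C$. There are $T=4mB^k$ of them. For fixed $C$ and $u$, the four periods $[x,C,u]$ form a *pool*. The pools partition the horizon.

There are three kinds of jobs, all of unit power.

*Selectors.* For each element $x$ and each cell $I$ of level $i<k$, create a job $(x,I)$ of level $i$. Its window consists of the periods $[x,C,u]$ with $u\in I$ and $C\ni x$. These periods are consecutive. Its duration is half the length of the window.

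*Transfers.* For each pool $t_1<t_2<t_3<t_4$ and each $r\in\{2,3,4\}$, create $k$ jobs with window $\{t_1,\dots,t_r\}$ and duration $t_r-t_1$. Such a job has two admissible starts. It always covers the periods strictly between $t_1$ and $t_r$, and it covers exactly one of $t_1$ and $t_r$.

*Fillers.* Let $D(t)$ count the transfers whose window has $t$ strictly inside. Let $V_0(t)=2k$ if $t$ is first in its pool, and $V_0(t)=k$ otherwise. Put $R=\max_t(D(t)+V_0(t))$. Add $R-D(t)-V_0(t)$ jobs with duration 1 and window $\{t\}$.

The number of jobs is polynomial in $T$. Let $V(t)$ be the load at $t$ from selectors and from transfers whose window has $t$ as an endpoint. The fillers ensure that
$$L(t)-R=V(t)-V_0(t). \tag{7}$$

**2) Proof of (i) and (ii).** Every period lies in the window of exactly one selector of each level $i<k$. Split each selector and each transfer equally between its first and last start. Then $V(t_1)=k/2+3k/2=2k$, and $V(t_r)=k/2+k/2=k$ for $r\ge2$. By (7), this proves (i).

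For (ii), take a coloring that splits every set. Run the selectors of elements of one color in the first halves of their windows, and all other selectors in the second halves. At each level, exactly two periods of each pool are covered. So the selector loads $w_1,\dots,w_4\in\{0,\dots,k\}$ on a pool sum to $2k$.

For each $r\ge2$, let $w_r$ of the corresponding transfers cover $t_1$ and the other $k-w_r$ cover $t_r$. Then $V(t_r)=k$ and $V(t_1)=2k$, as required.

**3) Reduction of (iii) to a sum over levels.** Assume that $\mathcal C$ is far, and fix any schedule. Let $z_i(x,C,u)\in\{0,1\}$ indicate whether a level-$i$ selector covers $[x,C,u]$. Define
$$f_i(C,u)=\sum_{x\in C}z_i(x,C,u)-2,\qquad F=\sum_{i=0}^{k-1}f_i.$$
On each pool, the transfers contribute exactly $3k$ to $V$, while $V_0$ sums to $5k$. By (7), the sum of $L(t)-R$ over the pool $(C,u)$ is $F(C,u)$. Choose $C$ and $u$ independently and uniformly at random. Since there are $T/4$ pools,
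$$\Phi(L)\ge\frac T4\,\mathbb E|F|. \tag{8}$$

Let $E_i$ denote conditional expectation given $C$ and the level-$i$ cell containing $u$. Note that $E_k$ is the identity.

Suppose $x$ lies in $q$ sets. The selector $(x,I)$ covers $q|I|/2$ consecutive periods, and the sets containing $x$ recur cyclically along its window. So for each $C\ni x$, the covered positions form an interval of exactly $|I|/2$ positions in $I$. This gives $E_if_i=0$.

Consequently, the functions $h_i=E_{i+1}f_i$ are martingale differences with $|h_i|\le2$. Put $H=\sum_{i=0}^{k-1}h_i$. We show that $H$ is large and that $F$ is close to $H$.

**4) Lower bound for $H$.** Let $I'$ be a level-$(i+1)$ cell inside the level-$i$ cell $I$. Say that $x$ is *cut* at $I'$ if the selector $(x,I)$ covers some, but not all, of the periods of $x$ with position in $I'$.

Each $x$ is cut at no more than two of the $B$ subcells of $I$. So with probability at least $1-8/B$, no element of $C$ is cut at the level-$(i+1)$ cell containing $u$.

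For each $I'$, color $x$ according to whether $(x,I)$ covers all of those periods. As $\mathcal C$ is far, this coloring leaves the random set $C$ unsplit with probability at least $1/16$. If $C$ is unsplit and has no cut element, then $f_i(C,\cdot)$ is a nonzero integer constant on $I'$, so $|h_i|\ge1$ there. Hence
$$\mathbb Eh_i^2\ge\frac1{16}-\frac8B\ge\frac1{32}.$$
By orthogonality of martingale differences, $\mathbb EH^2\ge k/32$.

A mean-zero variable $h\in[-2,2]$ satisfies $\mathbb E\psi(h)\le\frac12(\psi(2)+\psi(-2))$ for every convex $\psi$. Apply this conditionally to $h_{k-1},\dots,h_0$ in turn. With independent uniform signs $\epsilon_i$, we obtain
$$\mathbb EH^4\le\mathbb E\Bigl(2\sum_i\epsilon_i\Bigr)^4\le48k^2.$$
Hölder's inequality now gives
$$\mathbb E|H|\ge\frac{(\mathbb EH^2)^{3/2}}{(\mathbb EH^4)^{1/2}}\ge\frac{\sqrt k}{1280}. \tag{9}$$

**5) Distance from $F$ to $H$.** Write $\|f\|_*=(\mathbb Ef^2)^{1/2}$, and let $r>i$. On a level-$i$ cell, $z_i(x,C,\cdot)$ is the indicator of an interval. It is therefore non-constant on at most two of the $B^{r-i}$ level-$r$ subcells, with variance at most $1/4$ on each. Summing over the four elements of $C$,
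$$\|f_i-E_rf_i\|_*\le4\sqrt{\tfrac12B^{i-r}}=\sqrt8\,B^{-(r-i)/2}.$$

The operators $\Delta_r=E_{r+1}-E_r$ are orthogonal projections with mutually orthogonal ranges. They satisfy $\|\Delta_rf_i\|_*\le\|f_i-E_rf_i\|_*$. Telescoping gives
$$F-H=\sum_{r=1}^{k-1}\Delta_r\sum_{i<r}f_i.$$
Therefore
$$\|F-H\|_*^2\le k\Bigl(\sum_{l\ge1}\sqrt8\,B^{-l/2}\Bigr)^2=\frac{8k}{(\sqrt B-1)^2}\le\frac{k}{2560^2}.$$
Together with (9), this yields $\mathbb E|F|\ge\sqrt k/2560$. By (8), claim (iii) follows. ∎

*Proof of Theorem 2.* Apply Lemma 5 with the least $k$ such that $B^k\ge8m$. Then $T=O(m^2)$, so the reduction takes polynomial time. Also $2d^{\max}\le2T\le B^{2k}$, so $\ln(2d^{\max})\le2k\ln B<37k$.

A satisfiable list gives optimal cost 0. A far list gives optimal cost at least
$$\frac{T\sqrt{\ln(2d^{\max})}}{10240\sqrt{37}}>cT\sqrt{\ln(2d^{\max})}.$$
An algorithm with the stated sub-optimality would separate these cases by the cost of its output. ∎

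*Proof of Theorem 3.* Suppose first that $d\ge20B$. Let $\mathcal C$ consist of the five four-element subsets of a five-element set. Every coloring has three elements of one color, so it leaves some set unsplit. Thus $\mathcal C$ is far.

Take the largest $k$ with $20B^k\le d$. Then $\ln(2d)\le\ln(40B^{k+1})<55k$. The instance of Lemma 5 has $20B^k$ periods, so its durations are at most $d$. Place as many disjoint copies of it as fit in the horizon. They cover at least $T/2$ periods. The remaining periods carry no load and cost the same in both problems. By (i) and (iii), the gap is at least
$$T\sqrt k/20480\ge cT\sqrt{\ln(2d)}.$$

If $d<20B$, then $\ln(2d)<22$. Take $R=1/2$ and $\lfloor T/2\rfloor$ jobs of duration 1 with disjoint two-period windows. Each job contributes 1 to the gap. The gap is therefore at least $T/3$, which suffices. ∎

## Appendix B: Proofs for Section V

*Proof of Theorem 4.* Smoothness gives
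$$\Phi(L^{\mathrm I})-\Phi(L^{\mathrm R})\le\langle\nabla\Phi(L^{\mathrm R}),L^{\mathrm I}-L^{\mathrm R}\rangle+\tfrac\beta2\|L^{\mathrm I}-L^{\mathrm R}\|^2.$$
The inner product vanishes by Theorem 5, which is proved independently below. Lemma 4 then gives the upper bound.

For hardness, use the instances from the proof of Theorem 2. By Lemma 5(i) and (P1), every schedule has $\sum_tL(t)=TR$. Hence
$$\sum_tL(t)^2-TR^2=\sum_t(L(t)-R)^2\ge\frac1T\Bigl(\sum_t|L(t)-R|\Bigr)^2.$$
The optimal quadratic cost is therefore $TR^2$ for a satisfiable list. For a far list it exceeds $TR^2+c^2T\ln(2d^{\max})$. ∎

*Proof of Theorem 5.* By first-order optimality, $s^{\mathrm R}$ minimizes $\langle\lambda,As\rangle$ over fractional schedules. This linear problem separates by job. So every start in the support of $s^{\mathrm R}_j$ minimizes $\langle\lambda,a_{jt}\rangle$. Moves never enlarge the support. Each job therefore pays its minimum under both $s^{\mathrm I}$ and $s^{\mathrm R}$, and summing over jobs gives the identity. ∎

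*Proof of Theorem 6.* Property (P1) is clear. For (P2), write
$$a_{jt}=\int_0^\infty\mathbf 1\{a_{jt}>h\}\,dh.$$
Each level set is a disjoint union of intervals, one for each $i$ with $p^{(j)}_{i-1}\le h<p^{(j)}_i$. The total weight of these intervals is $\sum_i(p^{(j)}_i-p^{(j)}_{i-1})_+\le\nu$.

Thus Lemmas 1–4 and inequality (6) hold. The first bound follows from $\Lambda(x)\le x/2$. Every $p^{(j)}_i$ is at most $\nu$, so $\rho^2/\nu^2\le d^{\max}$, which gives the second. ∎

*Proof of Lemma 6.* Take $J\ge16$ and $T=16J$. Each job has duration $T-1$ and may start in period 1 or 2. Its shape is $(\xi_{j1},0,\xi_{j2},0,\dots,\xi_{j,8J})$, where the $\xi_{ji}$ are independent fair bits.

Let $\bar L$ be the load when each job is split equally between its two starts. Put $\phi_t(z)=|z-\bar L(t)|$, so the relaxation has value 0. A schedule corresponds to signs $\epsilon_j$, and it costs $\sum_{i=1}^{8J}|X_i|$, where $X_i=\sum_j\epsilon_j\xi_{ji}$.

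For fixed signs, the $X_i$ are independent shifted binomial variables. Each takes any given value with probability at most $1/\sqrt J$. So
$$\Pr\bigl(|X_i|\le\sqrt J/8\bigr)\le\frac{\sqrt J/4+1}{\sqrt J}\le\frac12.$$
By Hoeffding's inequality, at least $2J$ indices have $|X_i|>\sqrt J/8$, except with probability at most $e^{-J}$.

Since $2^Je^{-J}<1$, some choice of shapes has this property for all signs. Every schedule then costs at least $T\sqrt J/64\ge T\sqrt{d^{\max}}/256$. ∎

## References

[1] M. Davoudi, M. Chen, and J. Qin, "Extended version: Non-preemptive scheduling of flexible loads in smart grids via convex optimization," arXiv:2503.04909, 2025.

[2] G. O'Brien and R. Rajagopal, "Scheduling non-preemptive deferrable loads," *IEEE Trans. Power Syst.*, 2016.

[3] L. Gan, U. Topcu, and S. H. Low, "Distributed load balancing with nonconvex constraints: A randomized algorithm with application to electric vehicle charging scheduling," arXiv:1401.7604, 2014.

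[4] F.-H. Liu, H.-H. Liu, and P. W. H. Wong, "Non-preemptive scheduling in a smart grid model and its implications on machine minimization," *Algorithmica*, vol. 82, pp. 3415–3457, 2020.

[5] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[6] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366, 2022.

[7] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective," arXiv:2601.19003, 2026.

[8] K. G. Larsen, "Constructive discrepancy minimization with hereditary L2 guarantees," arXiv:1711.02860, 2017.

[9] J. H. Spencer, A. Srinivasan, and P. Tetali, "The discrepancy of permutation families," manuscript, 2001.

[10] C. Franks, "A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy," arXiv:1811.01102, 2018.

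[11] K. F. Roth, "On irregularities of distribution," *Mathematika*, vol. 1, 1954.

[12] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. SODA*, 2011, pp. 1607–1614.

[13] V. Guruswami, "Inapproximability results for set splitting and satisfiability problems with no mixed clauses," *Algorithmica*, vol. 38, 2004.

[14] D. A. Spielman and P. Zhang, "Hardness results for Weaver's discrepancy problem," arXiv:2205.01482, 2022.
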